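\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\lambda}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rem}{\operatorname{rem}}

\title{Minimal holonomic systems for the largest root of non-central
$\beta$-Wishart matrices with identity covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
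\maketitle

\begin{abstract}
All linear differential equations with rational coefficients are determined for the
distribution function and the density of the largest eigenvalue of an $m\times m$
non-central Wishart matrix with identity covariance, as functions of the threshold and the
$m$ non-centrality eigenvalues. They are generated by explicit operators of order at most
$3$ and $5$, respectively, and the holonomic ranks are exactly $3^m$ and $3^m-1$.
This holds for real, complex and quaternion matrices with $n\ge m$ degrees of freedom, and
more generally for every $\beta>0$ with $\beta(n-m+1)\ge1$. The determinantal formula
conjectured by Vidunas and Takemura in the complex case is also proved.
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times m$ Gaussian matrix, $n\ge m$, with mean $V$ and independent entries
of equal variance. Then $S=X^*X$ is a non-central Wishart matrix. The law of its largest
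root (eigenvalue) gives the power of the largest root test in the real case, and an outage
probability of wireless channels in the complex case. It depends on $V$ only through the
eigenvalues $\la_1,\dots,\la_m$ of $V^*V$. The holonomic gradient method evaluates such
functions by integrating differential equations, so one wants explicit systems of the least
possible rank.

In the real central case with arbitrary covariance, the distribution function is expressed
through a ${}_1F_1$ function of matrix argument. Muirhead \cite{Mu} found a system for it.
Hashiguchi et al.\ \cite{HNTT} showed that its rank is $2^m$, and Noro \cite{No} studied
its restrictions to multiple eigenvalues. For central ensembles with scalar covariance
there are first order systems and recursions in the threshold; see Davis \cite{Da} and
Forrester and Kumar \cite{FK}.

In the complex non-central case, Kang and Alouini \cite{KA} expressed the distribution
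function as a determinant. From it Vidunas and Takemura \cite{VT} derived operators of
order up to $3m$ that annihilate the density and generate a system of rank
$2\,m!\,3^{m-1}$. They also proved that some system of rank at most $3^m-1$ exists, but
computed such systems only for $m\le3$. Danufane et al.\ \cite{DOTS} gave numerically
stable equations for the entries of the determinant. These arguments depend on the
Kang--Alouini formula and do not apply to real matrices. In the real non-central case,
Takayama et al.\ \cite{TJKZ} approximated the tail probability by an expected Euler
characteristic, and derived a differential equation for the approximation when $m=n=2$.
We know of no explicit system for the exact real distribution in general dimension.

We improve the main results of \cite{VT} in three respects. Our operators have order at
most $5$ in every dimension. They generate the whole annihilator of the density, whose rank
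we prove to be $3^m-1$. Finally, they are valid for every Dyson index $\beta>0$ with
$\beta(n-m+1)\ge1$, which includes the real case. The determinant is replaced by Dunkl
operators. The results are stated in Section \ref{sec:setting} and proved in Section
\ref{sec:proofs}, except for the conjecture of \cite{VT}. That conjecture and the case of a
rank one mean are treated in Section \ref{sec:special}.

\section{Setting and the contributions}\label{sec:setting}

Throughout, $m\ge1$ is an integer, $\beta>0$, and $n$ is a real number with
$\beta(n-m+1)\ge1$. We write
\[
\theta=\frac\beta2,\qquad a=\theta(n-m+1)\ge\frac12,\qquad
\partial_i=\frac{\partial}{\partial\la_i},\qquad \partial_x=\frac{\partial}{\partial x}.
\]

\subsection{The distribution functions}

The non-central $\beta$-Wishart ensemble is the law of $t_1,\dots,t_m>0$ with density
proportional to
\begin{equation}\label{eq:joint}
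{}_0F_1^{(2/\beta)}(\theta n;t,\la)\,\prod_{i=1}^m t_i^{a-1}e^{-t_i-\la_i}
\prod_{i<j}|t_i-t_j|^\beta .
\end{equation}
Here ${}_0F_1^{(2/\beta)}$ is the Jack hypergeometric function of two arguments. For
$\beta=1,2,4$ and integer $n\ge m$, this is the law of the roots of $X^*X$, where $X$ is a
real, complex or quaternion matrix with density proportional to
$\exp(-\operatorname{tr}(X-V)^*(X-V))$; see \cite[\S4]{Fo}. For $\beta=2$ the normalization
is that of \cite{VT}. For real entries of variance $1$, replace $(x,\la)$ below by
$(x/2,\la/2)$.

Let $F_k(x,\la)$ be the probability that the $k$-th largest root is at most $x$, and let
$\psi_k=\partial_xF_k$. Thus $\psi_1$ is the density of the largest root and $\psi_m$ is
that of the smallest.

\subsection{Main results}

Let $\DD=\CC(x,\la)\langle\partial_x,\partial_1,\dots,\partial_m\rangle$. A \emph{holonomic
system} is a left ideal of $\DD$ of finite codimension over $\CC(x,\la)$, and this
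codimension is its \emph{rank}. In all formulas below, denominators multiply operators from
the left.

\begin{theorem}\label{th:cdf}
Define
\begin{align*}
\cL_i&=(\la_i\partial_i+\la_i+a)\,\partial_i
 +\theta\sum_{j\ne i}\frac{\la_i\partial_i-\la_j\partial_j}{\la_i-\la_j},\\
\cQ_i&=(\partial_i+1)\,\cL_i+\theta\sum_{j\ne i}\frac{\cL_i-\cL_j}{\la_i-\la_j}-x\,\partial_i,
\qquad\quad \cH=x\,\partial_x+\sum_{i=1}^m\cL_i .
\end{align*}
The operators $\cQ_1,\dots,\cQ_m$ and $\cH$ annihilate each of $F_1,\dots,F_m$.
\end{theorem}

\begin{theorem}\label{th:pdf}
Define
\begin{align*}
\cM_i&=(\la_i\partial_i+\la_i+a)\,\cQ_i
 +\theta\sum_{j\ne i}\frac{\la_i\cQ_i-\la_j\cQ_j}{\la_i-\la_j},\\
\cN_i&=(\partial_i+1)\,\cM_i+\theta\sum_{j\ne i}\frac{\cM_i-\cM_j}{\la_i-\la_j}-x\,\cQ_i .
\end{align*}
Then $\cQ_i\psi_k=\partial_iF_k$, and each of $\psi_1,\dots,\psi_m$ is annihilated by
\begin{equation}\label{eq:J}
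\cH+1,\qquad \partial_i\cQ_j-\partial_j\cQ_i,\qquad x+\cM_1+\dots+\cM_m,\qquad \cN_i
\qquad(1\le i,j\le m).
\end{equation}
\end{theorem}

Let $\cI$ be the left ideal generated by $\cQ_1,\dots,\cQ_m,\cH$, and let $\cJ$ be the one
generated by \eqref{eq:J}.

\begin{theorem}\label{th:rank}
\begin{enumerate}
\item[(i)] The ideal $\cI$ has rank $3^m$. It is the full annihilator in $\DD$ of $F_1$,
and also of $1-F_m$.
\item[(ii)] The ideal $\cJ$ has rank $3^m-1$. It is the full annihilator in $\DD$ of
$\psi_1$, and also of $\psi_m$. In particular, no holonomic system of smaller rank
annihilates $\psi_1$.
\item[(iii)] Fix $x_0>0$, and consider solutions that are holomorphic near
$(x,\la)=(x_0,0)$ and symmetric in $\la$. For $\cI$ they have the basis $1,F_1,\dots,F_m$.
For $\cJ$ they have the basis $\psi_1,\dots,\psi_m$.
\item[(iv)] Let $\la$ consist of $m_0\ge0$ zeros and of distinct positive values
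$\mu_1,\dots,\mu_p$ with multiplicities $m_1,\dots,m_p$. As a function of $(x,\mu)$, each
$F_k$ satisfies a holonomic system of rank at most
$(m_0+1)\prod_{b=1}^p\binom{m_b+2}{2}$.
\end{enumerate}
\end{theorem}

We do not claim minimality for the intermediate roots or in part (iv). An explicit first
order (Pfaffian) form of $\cI$ is given in Theorem \ref{th:pfaff}. Its coefficients are
singular only where $x=0$, $\la_i=0$ or $\la_i=\la_j$.

For $\beta=2$ and $m=2,3,4,5$, the explicit system of \cite[Theorems 2.1--2.3]{VT} has rank
$12$, $108$, $1296$, $19440$, whereas $\cJ$ has rank $8$, $26$, $80$, $242$. The solution
space in \cite{VT} that corresponds to (iii) has dimension $2^{m-1}$ instead of $m$. The
operator $\cH+1$ at $\beta=2$ is a gauge transform of the one in \cite[Theorem 2.2]{VT}. The
$\cL_i$ are $\beta$-versions of Muirhead's operators, with upper parameter $0$ and argument
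$-\la$.

\subsection{A determinantal formula}

In this subsection $\beta=2$ and $n\ge m$ is an integer, so $a=n-m+1$. Put
$f_b(z)=\sum_{l\ge0}z^l/((b)_l\,l!)$. The formula of \cite{KA} gives
\[
\psi_1=\frac{e^{-\la_1-\dots-\la_m}\;\cR_{n,m}}{\{(n-m)!\}^m\prod_{i<j}(\la_i-\la_j)},\qquad
\cR_{n,m}=\partial_x\det\Big(\int_0^xt^{n-j}e^{-t}f_a(t\la_i)\,dt\Big)_{i,j=1}^m .
\]
Following \cite{VT}, define functions of $(x,y)$ by
\begin{align}
G_{N,2}&=Nf_N(xy)+yf_{N+1}(xy)+(x-y-N+1)\,e^y\!\int_y^\infty\! e^{-t}f_{N+1}(xt)\,dt,
\label{eq:G2}\\
G_{N,j+1}&=\big(-y\,\partial_y^2-(N-j+1)\,\partial_y+x+j\big)\,G_{N,j}.\label{eq:Grec}
\end{align}
The next statement is Conjecture 2.4 of \cite{VT}, which was verified there for $m\le3$.

\begin{theorem}\label{th:det}
For all integers $n\ge m\ge1$,
\[
\cR_{n,m}=\frac{a\,x^{mn-\binom m2-1}e^{-mx}}{\prod_{k=1}^m(n-k+1)^k}\,
\det\Big(f_a(x\la_i),\,G_{n-m+2,2}(x,\la_i),\dots,G_{n,m}(x,\la_i)\Big)_{i=1}^m .
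\]
\end{theorem}

\subsection{Dunkl operators and auxiliary integrals}

We return to general $\beta$ and put $x=r^2$, $\la_i=v_i^2$, $t_i=u_i^2$. Let $W$ be the
group of permutations and sign changes of the coordinates of $\RR^m$, and write
$(\sigma f)(u)=f(\sigma u)$. Let $\rho$ run through the vectors $e_i$ and $e_i\pm e_j$
$(i<j)$, with reflections $\sigma_\rho\in W$. Set $\kappa_{e_i}=a-\frac12\ge0$ and
$\kappa_{e_i\pm e_j}=\theta$. The Dunkl operators \cite{Du} and their weight are
\[
T_i^u=\frac{\partial}{\partial u_i}+\sum_\rho\frac{\kappa_\rho\,\rho_i}{\rho\cdot u}(1-\sigma_\rho),
\qquad w(u)=c\prod_\rho|\rho\cdot u|^{2\kappa_\rho},
\]
where $c$ is chosen so that $\int e^{-|u|^2}w\,du=1$. The weight is homogeneous of degree
$2\theta mn-m$. We write $T^v_i$ for the same operators in the variable $v$.

We use the following known facts, which hold because all $\kappa_\rho\ge0$. See \cite{R2}
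for (D1)--(D3), \cite{R1} for (D4), and \cite[\S4]{R3} for (D5).
\begin{itemize}
\item[(D1)] The $T_i$ commute and transform under $W$ like partial derivatives. They
preserve polynomials and germs of holomorphic functions at $0$, lowering degrees by one.
\item[(D2)] There is an entire function $E(u,v)=E(v,u)$ with $E(0,v)=1$ and
$T_i^vE=u_iE$. It satisfies $E(\sigma u,\sigma v)=E(u,v)$ for $\sigma\in W$, and
$E(su,v)=E(u,sv)$ for $s\in\CC$.
\item[(D3)] $\int e^{-|u|^2}E(2u,v)\,w(u)\,du=e^{|v|^2}$ for $v\in\RR^m$.
\item[(D4)] For $u\in\RR^m$ there is a probability measure $\nu_u$ on the convex hull of
$Wu$ such that $E(u,v)=\int e^{\eta\cdot v}\,d\nu_u(\eta)$.
\item[(D5)] The mean of $E(2\sigma u,v)$ over $\sigma\in W$ equals
${}_0F_1^{(2/\beta)}(\theta n;t,\la)$.
\end{itemize}

Put $q(u,v)=e^{-|u|^2-|v|^2}E(2u,v)$ and $U_i=\frac12T_i^v+v_i$. The $U_i$ commute, since
they are conjugate to $\frac12T_i^v$ by $e^{|v|^2}$. By (D2),
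\begin{equation}\label{eq:q}
T_i^vq=2(u_i-v_i)\,q=-T_i^uq,\qquad U_iq=u_iq .
\end{equation}
Fix $k$. Let $g(u)=1$ if fewer than $k$ of the $|u_i|$ exceed $r$, and $g(u)=0$ otherwise.
For a polynomial $f$ define
\[
\av f=\int_{\RR^m}g(u)\,f\,q(u,v)\,w(u)\,du .
\]
By (D3) and (D5), $F_k=\av1$. By (D4),
$|\partial_v^\gamma E(u,v)|\le|u|^{|\gamma|}e^{|u||v|}$ for real $u$ and complex $v$, and
the same holds with $u$ and $v$ exchanged. These bounds justify the differentiations under
integral signs below. After the substitution $u\mapsto ru$, they also show that $\av f$
extends holomorphically to $\operatorname{Re}x>0$, $v\in\CC^m$. Since $F_k$ is
$W$-invariant, it is entire and symmetric in $\la$.

\begin{lemma}\label{lm:parts}
Let $v$ be real, let $h_1$ be a polynomial in $u$, and let $h_2$ be a polynomial in $u$
times $q$. If $h_1h_2$ vanishes for $u_i=\pm r$, then
$\int g\,(h_2T_i^uh_1+h_1T_i^uh_2)\,w\,du=0$.
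\end{lemma}

\begin{proof}
The expression in parentheses equals
\[
\frac{\partial(h_1h_2)}{\partial u_i}+\sum_\rho\frac{\kappa_\rho\rho_i}{\rho\cdot u}
\big(2h_1h_2-h_2\,\sigma_\rho h_1-h_1\,\sigma_\rho h_2\big).
\]
For $\kappa_\rho>0$ the function $w/(\rho\cdot u)$ is homogeneous and locally integrable, so
the terms can be integrated separately. The function
$gw\,(h_2\,\sigma_\rho h_1+h_1\,\sigma_\rho h_2)/(\rho\cdot u)$ is odd under $\sigma_\rho$
and contributes nothing. What remains is the integral of
$g\,\partial(h_1h_2w)/\partial u_i$. With the other variables fixed, $g$ is constant on each
of $(-\infty,-r)$, $(-r,r)$, $(r,\infty)$. The function $h_1h_2w$ is absolutely continuous
in $u_i$ and vanishes at all their endpoints.
\end{proof}

\begin{lemma}\label{lm:rules}
For $f\in\CC[x,u]$ and $\sigma\in W$,
\begin{gather}
\av f(x,\sigma v)=\av{\sigma f}(x,v),\qquad U_i\av f=\av{u_if},\label{eq:equi}\\
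2\av{(u_i-v_i)f}=\av{T_i^uf}\qquad\text{if $u_i^2-x$ divides $f$}.\label{eq:stein}
\end{gather}
If $f$ is homogeneous of degree $d$ in $(r,u)$, then
\begin{equation}\label{eq:scale}
2x\,\partial_x\av f=\big(2\theta mn+d+v\cdot\nabla_v+2|v|^2\big)\av f-2\av{|u|^2f}.
\end{equation}
\end{lemma}

\begin{proof}
Formulas \eqref{eq:equi} follow from (D2) and \eqref{eq:q}. Formula \eqref{eq:stein} is
Lemma \ref{lm:parts} with $h_1=f$, $h_2=q$. For \eqref{eq:scale}, substitute $u\mapsto ru$,
which makes $g$ independent of $r$, and apply $r\partial_r=2x\partial_x$. The result is
$(2\theta mn+d)\av f+\int gf\,(u\cdot\nabla_uq)\,w\,du$. The identity $E(su,v)=E(u,sv)$
gives $u\cdot\nabla_uq=v\cdot\nabla_vq+2(|v|^2-|u|^2)q$.
\end{proof}

\section{Proofs and analysis}\label{sec:proofs}

The third order equations are transforms of the relation
$(u_i^2-x)\,\partial g/\partial u_i=0$. Deriving equations for Gaussian probabilities from
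those of an indicator function is a familiar method; see Koyama and Takemura \cite{KT} for
orthant probabilities. Here the kernel $E$ takes the place of the exponential.

\subsection{Proof of Theorems \ref{th:cdf} and \ref{th:pdf}}

Write $F=F_k$. Operators in $u$ commute with operators in $v$, so \eqref{eq:q} gives
\[
(U_i^2-x)\,T_i^vq=-T_i^u\big((u_i^2-x)\,q\big).
\]
Integrate against $gw$ and apply Lemma \ref{lm:parts} with $h_1=1$, $h_2=(u_i^2-x)q$. Since
$F$ is $W$-invariant, $T_i^vF=2v_i\partial_iF$. Hence
\begin{equation}\label{eq:third}
(U_i^2-x)(v_i\,\partial_iF)=0 .
\end{equation}
Let $\phi$ be any function of $\la$, and let $\sigma_{ij}$ exchange $\la_i$ and $\la_j$.
Adding the terms of $T_i^v$ that belong to $e_i-e_j$ and $e_i+e_j$, we find
\begin{align}
U_i\phi&=v_i\Big(\partial_i\phi+\phi
+\theta\sum_{j\ne i}\frac{\phi-\sigma_{ij}\phi}{\la_i-\la_j}\Big),\label{eq:even}\\
U_i(v_i\phi)&=(\la_i\partial_i+\la_i+a)\,\phi
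+\theta\sum_{j\ne i}\frac{\la_i\phi-\la_j\sigma_{ij}\phi}{\la_i-\la_j}.\label{eq:odd}
\end{align}
By symmetry of $F$, we have $\sigma_{ij}\partial_iF=\partial_jF$ and
$\sigma_{ij}\cL_iF=\cL_jF$. Thus \eqref{eq:odd} gives $U_i(v_i\partial_iF)=\cL_iF$, and then
\eqref{eq:even} turns \eqref{eq:third} into $v_i\cQ_iF=0$.

The same formulas, with $a+\theta(m-1)=\theta n$, give
\[
\av{u_i^2}=U_i(v_i\partial_iF+v_iF)=\cL_iF+(\la_i\partial_i+\la_i+\theta n)F .
\]
Inserting this into \eqref{eq:scale} with $f=1$ yields $\cH F=0$. This proves Theorem
\ref{th:cdf}.

Next, $\partial_x\cQ_i=\cQ_i\partial_x-\partial_i$ and $\partial_x\cH=(\cH+1)\partial_x$.
Therefore $\cQ_i\psi_k=\partial_iF$ and $(\cH+1)\psi_k=0$. It follows that
$\cM_i\psi_k=\cL_iF$. The remaining operators in \eqref{eq:J} send $\psi_k$ to
$(\partial_i\partial_j-\partial_j\partial_i)F$, $\cH F$ and $\cQ_iF$, all of which vanish.
\qed

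\subsection{Independence of derivatives}

Let $\Gamma=\{0,1,2\}^m$. The lower bounds for the ranks come from the following statement.

\begin{proposition}\label{pr:indep}
Let $\Phi=F_1$ or $\Phi=1-F_m$. The functions
$\partial^\gamma\Phi=\partial_1^{\gamma_1}\cdots\partial_m^{\gamma_m}\Phi$,
$\gamma\in\Gamma$, are linearly independent over $\CC(r,v)$.
\end{proposition}

Let $\Omega$ be the open set where all $|u_i|<r$ in the first case, and where all $|u_i|>r$
in the second. Put
\[
Y(r,v)=e^{|v|^2}\Phi=\int_\Omega e^{-|u|^2}E(2u,v)\,w(u)\,du .
\]
If no $v_i$ lies in $\{0,\pm r\}$, the closure of $\Omega$ has a unique point $\pi=\pi(r,v)$
nearest to $v$, and $\pi_i\in\{-r,v_i,r\}$. For either choice of $\Omega$, each of these
$3^m$ patterns occurs on a non-empty open set of $(r,v)$. The proof of the next lemma uses a
convexity argument that is standard in large deviations; compare \cite{El}.

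\begin{lemma}\label{lm:asym}
If $r>0$, $v\in\RR^m$ and no $v_i$ lies in $\{0,\pm r\}$, then for every multi-index $\gamma$
\[
\lim_{s\to\infty}\frac{(\partial_v^\gamma Y)(sr,sv)}{(2s)^{|\gamma|}\,Y(sr,sv)}=\pi^\gamma .
\]
\end{lemma}

\begin{proof}
By (D4), $0<q(su,sv)\le\exp(-s^2\min_\sigma|\sigma u-v|^2)$. Hence for every $v\in\RR^m$,
every non-empty $W$-invariant Borel set $A$ and all $s\ge1$,
\begin{equation}\label{eq:upper}
\int_{sA}q(u,sv)\,w(u)\,du\le s^{2\theta mn}\,e^{-(s^2-1)\dist(v,A)^2}
\int e^{-(|u|-|v|)^2}w(u)\,du .
\end{equation}
Fix $r$, and put $\ell_s(v)=s^{-2}\log Y(sr,sv)$ and $\ell(v)=|v|^2-\dist(v,\Omega)^2$.

We first show that $\ell_s\to\ell$ pointwise on $\RR^m$. Taking $A=\Omega$ gives
$\limsup\ell_s\le\ell$. Taking $A=\RR^m\setminus\Omega$ and using (D3) gives
$\ell_s(z)\to|z|^2$ for $z\in\Omega$. By (D4),
$Y(sr,y)=\int e^{2\eta\cdot y}\,d\omega_s(\eta)$ for a positive measure $\omega_s$, so
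$\ell_s$ is convex. Given $v$ and $z\in\Omega$, take $\varepsilon>0$ so small that
$z'=z-\varepsilon(v-z)\in\Omega$. Then
\[
\ell_s(v)\ge\ell_s(z)+\frac{\ell_s(z)-\ell_s(z')}{\varepsilon}
\longrightarrow|v|^2-(1+\varepsilon)|v-z|^2 .
\]
Letting $\varepsilon\to0$ and taking the supremum over $z$, we obtain
$\liminf\ell_s\ge\ell$.

Now let $v$ be as in the statement. Then $\ell$ is differentiable at $v$, with gradient
$2\pi$. Let $\eta$ have the law $e^{2s\eta\cdot v}d\omega_s(\eta)/Y(sr,sv)$, and put
$\zeta=\eta/s$. The quotient in the lemma is $\EE\,\zeta^\gamma$, and
\[
\EE\,e^{\pm2s^2h(\zeta_i-\pi_i)}
=\exp\Big(s^2\big(\ell_s(v\pm he_i)-\ell_s(v)\mp2h\pi_i\big)\Big).
\]
Given $\delta>0$, we can fix $h>0$ so small that the right side is at most $e^{s^2h\delta}$
for all large $s$. Markov's inequality gives $\Pr(|\zeta_i-\pi_i|>t)\le2e^{-s^2ht}$ for all
$t\ge\delta$. Thus $\zeta\to\pi$ in $L^p$ for every finite $p$, and
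$\EE\,\zeta^\gamma\to\pi^\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:indep}]
The $3^m$ functions $e^{-|v|^2}\partial_v^\gamma Y$, $\gamma\in\Gamma$, are
$\CC[v]$-linear combinations of the $\partial^\gamma\Phi$, $\gamma\in\Gamma$. So it suffices
to prove that the $\partial_v^\gamma Y$ are independent. Suppose that
$\sum_{\gamma\in\Gamma}p_\gamma\,2^{-|\gamma|}\partial_v^\gamma Y=0$ with
$p_\gamma\in\CC[r,v]$ not all zero. By analyticity this holds for all $r>0$, $v\in\RR^m$.

Let $P(r,v,\xi)\ne0$ be the homogeneous part of highest total degree of
$\sum p_\gamma\xi^\gamma$. Evaluate the relation at $(sr,sv)$, divide by
$s^{\deg P}Y(sr,sv)$, and let $s\to\infty$. Lemma \ref{lm:asym} gives $P(r,v,\pi(r,v))=0$.
Each pattern of $\pi$ occurs on an open set, so $P(r,v,\xi)$ vanishes identically in $(r,v)$
for every $\xi\in\prod_i\{-r,v_i,r\}$. For generic $(r,v)$ this grid has three distinct
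points in each direction, while $P$ has degree at most $2$ in each $\xi_i$. Hence $P=0$, a
contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:rank} (i), (ii)}\label{sec:ranks}

Let $\DD_\la\subset\DD$ consist of the operators without $\partial_x$. Modulo either $\cH$
or $\cH+1$, every operator is congruent to one in $\DD_\la$. Moreover,
$\cQ_i=\la_i\partial_i^3+(\text{terms of order}\le2)$. By induction on the order,
$\DD_\la/\sum_i\DD_\la\cQ_i$ is spanned by the $\partial^\gamma$, $\gamma\in\Gamma$. These
monomials therefore span $\DD/\cI$. For $\Phi=F_1$ or $1-F_m$, the ideal $\cI$ annihilates
$\Phi$, because its generators also annihilate constants. By Proposition \ref{pr:indep}, the
map $\DD/\cI\to\DD\Phi$ sends the monomials to independent functions. It is thus an
isomorphism, and (i) follows.

Let $\DD^+=\sum_i\DD_\la\partial_i$. It contains the $\cQ_i$, and the same induction shows
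that $\DD^+/\sum_i\DD_\la\cQ_i$ is spanned by the $3^m-1$ monomials $\partial^\gamma$ with
$0\ne\gamma\in\Gamma$. Define a $\CC(x,\la)$-linear map $\tau:\DD^+\to\DD/\cJ$ on all
monomials by
\[
\tau(\partial^\gamma\partial_i)=\partial^\gamma\cQ_i \bmod\cJ .
\]
It is well defined because $\partial_i\cQ_j-\partial_j\cQ_i\in\cJ$. We have
$\tau(P\partial_i)=P\cQ_i$ for all $P\in\DD_\la$, so $\tau$ is $\DD_\la$-linear. In $\DD/\cJ$,
\[
\tau(\cL_i)=\cM_i,\qquad \tau(\cQ_i)=\cN_i=0,\qquad \tau\Big(-\frac1x\sum_i\cL_i\Big)=1 .
\]
The last equality shows that $\tau$ is surjective, since $\cH+1\in\cJ$. The middle one then
shows that $\cJ$ has rank at most $3^m-1$.

On the other hand, $\DD\psi_k$ contains $\cQ_i\psi_k=\partial_iF_k$, and hence all
$\partial^\gamma F_k$ with $\gamma\ne0$. For $k=1$ and $k=m$ its dimension is at least
$3^m-1$ by Proposition \ref{pr:indep}. So the surjection $\DD/\cJ\to\DD\psi_k$ is an
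isomorphism. \qed

\subsection{A Pfaffian system}

Let $\cV$ be the $\CC[x,v]$-span of the monomials $u^\gamma$, $\gamma\in\Gamma$. Let
$\rem_if$ be the remainder of $f$, as a polynomial in $u_i$, modulo $u_i^2-x$. Define
\[
Z_if=(u_i-v_i)\rem_if+\tfrac12\,T_i^u(f-\rem_if).
\]
By \eqref{eq:stein},
\begin{equation}\label{eq:Z}
\av{(u_i-v_i)f}=\av{Z_if}.
\end{equation}
This reduction of moments follows Aomoto's method for Selberg integrals \cite{Ao}. The
passage from Dunkl equations to a first order system is as in Opdam \cite{Op}.

\begin{theorem}\label{th:pfaff}
The operator $Z_i$ maps $\cV+u_i\cV$ into $\cV$. If $f\in\cV\cap\CC[x,u]$ is homogeneous of
degree $d$ in $(r,u)$, then
\begin{align}
\frac{\partial\av f}{\partial v_i}&=2\av{Z_if}
-\sum_\rho\frac{\kappa_\rho\rho_i}{\rho\cdot v}\,\av{f-\sigma_\rho f},\label{eq:Pv}\\
2x\,\partial_x\av f&=(2\theta mn+d)\av f-\sum_\rho\kappa_\rho\av{f-\sigma_\rho f}
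-2\sum_{i=1}^m\av{Z_i(u_if)}.\label{eq:Px}
\end{align}
These equations form an integrable Pfaffian system for the $3^m$ functions $\av{u^\gamma}$,
$\gamma\in\Gamma$. It is the same system for every $k$, and $\av1=F_k$.
\end{theorem}

\begin{proof}
Let $h$ have degree at most $3$ in $u_i$ and at most $2$ in the other $u_j$. Clearly
$(u_i-v_i)\rem_ih\in\cV$. The derivative $\partial h/\partial u_i$ and the quotient
$(h-\sigma_{e_i}h)/u_i$ lie in $\cV$. For $\rho=e_i\pm e_j$, the difference $h-\sigma_\rho h$
has degree at most $3$ in each of $u_i,u_j$, and division by $u_i\pm u_j$ lowers both
degrees. So $T_i^uh\in\cV$. The same applies to $h-\rem_ih$, which proves the first claim.

By \eqref{eq:equi} and \eqref{eq:Z}, $T_i^v\av f=2\av{Z_if}$. Writing out $T_i^v$ gives
\eqref{eq:Pv}. Multiplying \eqref{eq:Pv} by $v_i$ and summing, we get
\[
v\cdot\nabla_v\av f=2\av{(u\cdot v-|v|^2)f}-\sum_\rho\kappa_\rho\av{f-\sigma_\rho f}.
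\]
Substituting this into \eqref{eq:scale} and applying \eqref{eq:Z} to $u_if$ gives
\eqref{eq:Px}.

For $k=1$, the $\CC(r,v)$-span of the $\av{u^\gamma}$ contains all derivatives of $F_1$. By
Proposition \ref{pr:indep}, the $\av{u^\gamma}$ are therefore independent. The compatibility
conditions of the system are linear relations among them, so they hold identically.
\end{proof}

\subsection{Proof of Theorem \ref{th:rank} (iii), (iv)}

We begin with (iv). Split the indices into blocks $I_0,\dots,I_p$, with $v_i=0$ on $I_0$ and
$v_i=z_b=\sqrt{\mu_b}$ on $I_b$. By \eqref{eq:equi}, $\av{u^\gamma}$ vanishes there if
$\gamma_i=1$ for some $i\in I_0$. It is also unchanged when $\gamma$ is permuted within
blocks. This leaves $(m_0+1)\prod_b\binom{m_b+2}2$ functions.

Their span over $\CC(x,z)$ is stable under $\partial_x$, since \eqref{eq:Px} has no
denominators in $v$. To obtain $\partial/\partial z_b$, sum \eqref{eq:Pv} over $i\in I_b$.
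If $\rho\cdot v=0$ at our points, then either $\rho$ is supported on $I_0$, or
$\rho=e_i-e_j$ with $i,j$ in one block. In both cases $\sum_{i\in I_b}\rho_i=0$ for $b\ge1$.
The singular terms thus cancel before restriction, and the span is stable under
$\partial/\partial z_b$. It therefore contains all derivatives of $F_k$ in $(x,\mu)$. These
derivatives are even in each $z_b$. So a linear relation among them over $\CC[x,z]$ splits
by parity into relations over $\CC[x,\mu]$. This proves (iv).

For (iii), let $\Phi$ be a symmetric solution of $\cI$, holomorphic near $(x_0,0)$. Put
$\av f_\Phi=f(U_1,\dots,U_m)\Phi$ for $f\in\CC[u]$, and extend linearly over $\CC[x,v]$. By
(D1), these functions are holomorphic and satisfy \eqref{eq:equi}. On $W$-invariant
functions, $f(U)$ acts as a differential operator with rational coefficients. Thus
\eqref{eq:Z} and \eqref{eq:Px} for $k=1$ say that certain differential operators over
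$\CC(r,v)$ annihilate $F_1$. By the reduction in \S\ref{sec:ranks} and Proposition
\ref{pr:indep}, they are left combinations of $\cH$ and the $\cQ_i$. Hence \eqref{eq:Z} and
\eqref{eq:Px} hold for $\av{\,\cdot\,}_\Phi$ as well.

At $v=0$, as in the proof of (iv), only the $m+1$ functions $\av{u_1^2\cdots u_l^2}_\Phi$,
$0\le l\le m$, remain. By \eqref{eq:Px} they satisfy a linear system in $x$ that is regular
at $x_0$. Suppose that they vanish at $x_0$. Then all $\av{u^\gamma}_\Phi$,
$\gamma\in\Gamma$, vanish on $v=0$. If $\Phi\ne0$, let $d\ge1$ be the least degree in $v$
that occurs in their Taylor series, and let $P\ne0$ be the part of degree $d$ of one of
them. Comparing degrees in $T_i^v\av{u^\gamma}_\Phi=2\av{Z_iu^\gamma}_\Phi$ gives
$T_i^vP=0$ for all $i$. Consequently
\[
0=\sum_iv_iT_i^vP=\Big(d+\sum_\rho\kappa_\rho(1-\sigma_\rho)\Big)P .
\]
The operator on the right is positive definite for any $W$-invariant inner product on
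polynomials of degree $d$, a contradiction. So $\Phi=0$, and the solution space has
dimension at most $m+1$.

Suppose that no $\la_i$ equals $x$. By \eqref{eq:upper} and (D3), $F_k(s^2x,s^2\la)$ tends to
$1$ as $s\to\infty$ if fewer than $k$ of the $\la_i$ exceed $x$, and to $0$ otherwise. Hence
$1,F_1,\dots,F_m$ are linearly independent and form a basis.

Finally, let $\phi$ be a symmetric holomorphic solution of $\cJ$. The operators
$\partial_x\cQ_i-\partial_i$ annihilate $\psi_1$, so they lie in $\cJ$ by (ii). The
functions $\cQ_i\phi$ are holomorphic, since by symmetry each numerator in $\cL_i\phi$ and
$\cQ_i\phi$ vanishes with its denominator. Thus $\phi\,dx+\sum_i\cQ_i\phi\,d\la_i$ is a
closed holomorphic form, invariant under permutations. Its primitive $\Phi$ is symmetric.
It satisfies $\cH\Phi=(x+\sum_i\cM_i)\phi=0$ and $\cQ_i\Phi=\cN_i\phi=0$. Therefore
$\phi=\partial_x\Phi$ is a combination of the $\psi_k$. These are independent, because the
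$F_k$ are independent and tend to $0$ as $x\to0$. \qed

\section{Two special cases}\label{sec:special}

\subsection{Complex matrices: proof of Theorem \ref{th:det}}

For $1\le j\le N$ and $b=N-j+1$, put
\[
\widetilde G_{N,j}=(b)_j\,x^{-N}e^x\int_0^xt^{b-1}(x-t)^{j-1}e^{-t}f_b(ty)\,dt .
\]
These integrals, and the integration by parts below, appear in \cite[\S2.4]{VT}. We show
that $\widetilde G_{N,j}=G_{N,j}$ for $j\ge2$.

We have $(y\partial_y^2+b\,\partial_y)f_b(ty)=tf_b(ty)$. So the operator in \eqref{eq:Grec}
multiplies the integrand by $x-t+j$. For $b\ge2$ we integrate by parts, using
\[
(x-t+j)(x-t)^{j-1}e^{-t}=-\partial_t\big((x-t)^je^{-t}\big),\qquad
\partial_t\big(t^{b-1}f_b(ty)\big)=(b-1)\,t^{b-2}f_{b-1}(ty).
\]
The boundary terms vanish and $(b-1)(b)_j=(b-1)_{j+1}$. Hence $\widetilde G$ satisfies
\eqref{eq:Grec} for $1\le j<N$. Next,
\[
\widetilde G_{N,1}=\sum_{0\le l\le k}\frac{x^k\,y^l}{(N+1)_k\,l!}
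=e^y\int_y^\infty e^{-t}f_{N+1}(xt)\,dt .
\]
Both equalities follow by termwise integration, from
\[
e^x\int_0^xt^{c-1}e^{-t}dt=\sum_{i\ge0}\frac{x^{c+i}}{(c)_{i+1}},\qquad
e^y\int_y^\infty\frac{t^k}{k!}\,e^{-t}dt=\sum_{l\le k}\frac{y^l}{l!}.
\]
In particular, $\partial_y\widetilde G_{N,1}=\widetilde G_{N,1}-f_{N+1}(xy)$. The recurrence
with $j=1$ now gives
\[
\widetilde G_{N,2}=(x-y-N+1)\,\widetilde G_{N,1}+(y+N+y\partial_y)f_{N+1}(xy).
\]
This is \eqref{eq:G2}, because $(N+y\partial_y)f_{N+1}(xy)=Nf_N(xy)$. So
$\widetilde G_{N,j}=G_{N,j}$ for $2\le j\le N$.

Let $K_j(y)=\int_0^xt^{a-1}(x-t)^{j-1}e^{-t}f_a(ty)\,dt$. The change of basis from
$(t^{m-1},\dots,t,1)$ to $(1,x-t,\dots,(x-t)^{m-1})$ has determinant $1$. Therefore
$\cR_{n,m}=\partial_x\det(K_j(\la_i))$. Since $\partial_xK_j=(j-1)K_{j-1}$ for $j\ge2$, only
the derivative of the first column contributes. The resulting columns are
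\[
\partial_xK_1=x^{a-1}e^{-x}f_a(xy),\qquad
K_j=\frac{x^{a+j-1}e^{-x}}{(a)_j}\,G_{n-m+j,j}(x,y)\quad(2\le j\le m).
\]
The exponents of $x$ add up to $mn-\binom m2-1$, and
$\prod_{j=2}^m(a)_j=a^{-1}\prod_{k=1}^m(n-k+1)^k$. \qed

\subsection{A mean of rank one}

Let $\beta$ be general again and $\la=(z^2,0,\dots,0)$. The bound in Theorem
\ref{th:rank}(iv) is then $3m$. For $0\le l\le m-1$, put $h_l=\prod_{i=2}^{l+1}(u_i^2-x)$ and
\[
A_l=\av{h_l},\qquad B_l=\av{u_1h_l},\qquad C_l=\av{(u_1^2-x)h_l},
\]
so that $A_0=F_k$. With $c_l=\theta(m-l)(n-l)$ and $d_l=1+\theta(m-l)$, equation
\eqref{eq:Px} reads
\begin{align*}
x\,\partial_xA_l&=\big(c_l-(m-l)x\big)A_l-l\,d_l\,xA_{l-1}-(m-l-1)A_{l+1}+zB_l-C_l,\\
x\,\partial_xB_l&=\big(c_{l+1}-(m-l)x\big)B_l-l\,d_l\,xB_{l-1}-(m-l-1)B_{l+1}+xzA_l,\\
x\,\partial_xC_l&=\big(c_{l+1}-(m-l-1)x\big)C_l-d_{l+1}\,x\,(l\,C_{l-1}+A_l)-(m-l-1)C_{l+1}.
\end{align*}
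Terms with an index out of range have coefficient zero. For $\theta=\frac12$ this is a
system of $3m$ ordinary differential equations for the exact law of the largest root of a
real Wishart matrix with scalar covariance and a mean of rank one.

\end{document}
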